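# WHEN STIEFEL MANIFOLD OPTIMIZATION FINDS THE OPTIMAL POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training wide networks with orthogonal weights has been proposed as a way for a reinforcement learning agent to learn as though it faced the low-dimensional problem behind its observations. We determine when such training solves that problem. We model an architecture as a graph with an orthogonal matrix on each edge, which covers deep, residual, recurrent and input-switched linear networks. We prove that stochastic gradient ascent reaches the exact optimum of every concave analytic objective, with probability tending to one as the width grows, **if and only if** the initialization contains an approximate copy of every small network. The usual Haar initialization has this property exactly when the graph has at most one independent cycle. A random block initialization has it for every graph. The price can be exponential: on a memory task with $n+1$ weight matrices that width two solves almost perfectly, every task-independent initialization stays near chance unless the width is $e^{\Omega(n)}$.

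## 1 INTRODUCTION

An agent in reinforcement learning (RL) often sees a few latent variables through a large observation vector, and processes it with a large network. Anonymous (2027) call the high-dimensional learning problem *upstairs* and its latent counterpart *downstairs*. For a chain of linear layers on the Stiefel manifold, they derive closed dynamics for a few downstairs summary matrices, and they argue for designing optimizers and architectures together. Two questions remain. Does upstairs learning end at a solution of the downstairs problem? And what happens beyond chains? Memory requires weight sharing, and their best-performing architecture contains skip connections.

Earlier work gives sufficient conditions for particular architectures. Orthogonal initialization helps deep linear chains converge (Hu et al., 2020), and a chain constrained to be orthogonal trains like a single layer (Ablin, 2020). For two-layer networks with a well-spread initialization, Chizat & Bach (2018) prove that the infinite-width flow is optimal if it converges. Zhang & Peyré (2026) prove exponential convergence for two-layer linear networks, and extend it to residual networks under an assumed bound along the training path. For recurrent models, Hardt et al. (2018) learn a class of linear systems, and Zheng & Tang (2026) exclude spurious local minima in full-order linear-quadratic Gaussian control. We know of no earlier condition for global optimality that is both necessary and sufficient across architectures.

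We give such a condition for networks of orthogonal matrices. Call an initialization *rich* if it approximately contains every network of fixed width. From a rich initialization, training converges, and width removes every obstacle that the downstairs problem does not already have. From any other initialization, training fails on some linear objective. This gives a precise form, in this setting, to the lottery-ticket intuition of Frankle & Carbin (2019). It also gives a sharp design rule, because the standard initialization is rich only for architectures with at most one cycle.

The key step is a bound on the distance traveled during *all* of training that does not depend on the width. Training therefore cannot erase a small network that is present in many copies. One surviving copy of a better solution is enough to make a suboptimal limit unstable.

## 2 Gradient Updates on Networks of Orthogonal Matrices

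Let $\mathrm{St}(d,k)$ be the set of $d\times k$ matrices with orthonormal columns, and let $O(d)=\mathrm{St}(d,d)$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or a tuple of matrices.

An *architecture* is a finite connected directed graph $(\mathsf V,\mathsf E)$, with self-loops and parallel edges allowed. Edge $a$ runs from $a_-$ to $a_+$. The number of independent cycles is

$$r:=|\mathsf E|-|\mathsf V|+1 .$$

A *network of width $d$* is a tuple $\mathbf W=(W_a)\in O(d)^{\mathsf E}$.

A deep chain has $r=0$. A recurrent layer or a residual block $x\mapsto x+\alpha Wx$ contributes one self-loop. So does the linear part of the ISTA block of Anonymous (2027), which equals $(1-\alpha)x+\alpha W^\top x$ for orthogonal $W$. A recurrent network that selects one of $r$ matrices according to its input has $r$ self-loops.

Given skew-symmetric directions $\Omega_a$ and a learning rate $\eta$, the Cayley update (Wen & Yin, 2013) is

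$$W_a^+=\mathrm{Cay}(\eta\Omega_a)W_a,\qquad \mathrm{Cay}(X):=(I-X/2)^{-1}(I+X/2).\tag{1}$$

This is the retraction analyzed by Anonymous (2027). Riemannian gradients and Hessians refer to the Frobenius metric.

## 3 Objectives with High-Dimensional Observations

### 3.1 Downstairs Summary Matrices

Signals enter and leave through fixed *ports* $M_v\in\mathrm{St}(d,k_v)$, such as an observation map and a readout. The sizes $k_v\ge0$ do not depend on $d$. For a walk $\gamma$ from $u$ to $v$, let $W_\gamma$ be the product of its edge matrices, using the transpose when an edge is traversed backwards. Fix a finite set $\Gamma$ of walks of length at most $L$, where $L\ge1$. The *summaries* are

$$\Theta(\mathbf W):=\big(M_v^\top W_\gamma M_u\big)_{\gamma\in\Gamma}.$$

Let $\mathcal K$ be the set of summaries attainable with any width, weights and ports. It is compact and convex (Lemma 1).

An *objective* is $J(\mathbf W)=f(\Theta(\mathbf W))$, where $f$ is real analytic near $\mathcal K$. The downstairs problem is to attain $J^*:=\max_{\mathcal K}f$. Its first-order optimality gap is

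$$\mathrm{gap}(\Theta):=\max_{\Theta'\in\mathcal K}\langle\nabla f(\Theta),\Theta'-\Theta\rangle .$$

We call the objective *benign* if the gap vanishes only at global maximizers. Concave objectives are benign, including the negative squared error of a critic that is linear in the summaries. Section 5.1 gives an example from closed-loop control.

### 3.2 Learning from Sampled Episodes

**Assumption 1** (Gradient estimator). *The episodes $\omega_0,\omega_1,\dots$ are i.i.d. and independent of the initialization. The estimator $G(\Theta,\omega)$ has mean $\nabla f(\Theta)$ on $\mathcal K$. On a fixed neighborhood of $\mathcal K$ it is $C^2$ in $\Theta$, and it and its first two derivatives are bounded uniformly in $\omega$.*

Exact gradients are a special case. Let $(\Omega_a(\mathbf W;G)W_a)_a$ be the Riemannian gradient of $\mathbf W\mapsto\langle G,\Theta(\mathbf W)\rangle$ with $G$ held fixed. *Training* applies Equation 1 with

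$$\Omega_a=\Omega_a\big(\mathbf W^t;G(\Theta(\mathbf W^t),\omega_t)\big),\qquad \eta_t=\frac1{\nu+t},\tag{2}$$

where $\nu$ is a positive integer. It uses one episode per step, with no regularization or injected noise.

## 4 Theoretical Result: When Upstairs Learning Solves the Downstairs Problem

An *initialization scheme* specifies, for each $d$, a probability density for $\mathbf W^0$ on $O(d)^{\mathsf E}$.

**Definition 1** (Rich initialization). *Let $\sigma$ be a network of width $n$. A $\delta$-copy of $\sigma$ in $\mathbf W$ is a family $T_v\in\mathrm{St}(d,n)$ such that*

$$\|W_aT_{a_-}-T_{a_+}\sigma_a\|\le\delta\quad\text{for every edge }a .$$

*A scheme is rich if, for every fixed $\sigma$ and $\delta>0$, the probability that $\mathbf W^0$ has a $\delta$-copy of $\sigma$ tends to one as $d\to\infty$.*

The definition involves neither the objective nor the ports.

**Theorem 1** (Criterion for global optimality). *For any architecture and initialization scheme, the following are equivalent.*

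*(a) The scheme is rich.*

*(b) For every objective and estimator, every sufficiently large $\nu$ and every choice of ports, training converges almost surely to a network $\mathbf W^\infty$, and $\mathrm{gap}(\Theta(\mathbf W^\infty))\to0$ in probability as $d\to\infty$.*

*(c) With the same quantifiers, restricted to benign objectives,*

$$\mathbb P\big(J(\mathbf W^\infty)=J^*\big)\to1\quad\text{as }d\to\infty .$$

*If the scheme is not rich, there is $c>0$ with the following property. For every $\kappa>1$, some linear objective has $J^*\ge\kappa$ and yet, for every estimator and all large $\nu$,*

$$\mathbb P\big(\sup\nolimits_tJ(\mathbf W^t)\le1\big)\ge c\quad\text{for infinitely many }d .\tag{3}$$

*The thresholds on $\nu$ do not depend on $d$.*

The proof is in Sections A–C. Statement (c) gives exact optimality at finite width, compared with networks of all widths.

The *Haar scheme* draws the $W_a$ independently and uniformly. For the *block scheme*, choose $b=b(d)\to\infty$ with $b^2=o(\log d)$, and set

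$$W_a^0=\mathrm{Cay}(X_a)\,\mathrm{diag}(B_{a,1},\dots,B_{a,\lfloor d/b\rfloor},I).$$

Here the $B_{a,i}$ are uniform on $O(b)$, the $X_a$ are uniform among skew matrices with $\|X_a\|\le1/b$, and all are independent.

**Theorem 2** (One cycle is the threshold). *The block scheme is rich for every architecture. The Haar scheme is rich if and only if $r\le1$. For $r\ge2$ and the Haar scheme, the objective in Equation 3 can be chosen so that the probability there is at least $1-100(0.61)^d-C/\sqrt\nu$ for every $d$, with $C$ independent of $d$ and $\nu$.*

**Why one cycle.** Up to changes of basis, a network is a representation of the free group on $r$ generators. Large Haar matrices approximate its regular representation (Collins & Male, 2014). That representation approximately contains all others exactly when the group is amenable (Hulanicki, 1966), which for free groups means $r\le1$. Our proof is elementary and does not use these results.

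**Speed.** Random perturbations turn the positive result into a rate.

**Corollary 1.** *Let $f$ be concave. Use the block scheme, or the Haar scheme if $r\le1$. For every $\varepsilon\in(0,1)$ and all large $d$, with probability at least $0.99$, the perturbed gradient method of Criscitiello & Boumal (2019) visits a network with $J\ge J^*-\varepsilon$ within $O(\varepsilon^{-4}\log^4(d/\varepsilon))$ exact gradient evaluations.*

## 5 Case Studies

Proofs for this section, Theorem 2 and Corollary 1 are in Section D.

### 5.1 Partially Observed Control

Consider a time-invariant linear system over $L$ steps, with square-integrable disturbances and a convex quadratic cost on its latent states and actions. The stacked measurements satisfy $\mathbf y=\mathbf P\mathbf u+\mathbf w$, where $\mathbf w$ is the response to zero actions and $\mathbf P$ is strictly lower triangular block Toeplitz. We assume $\|\mathbf P\|\le1$. This small-gain condition plays the role of the assumption in Anonymous (2027) that all policies are stabilizing.

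Let $E=[M,M_{\rm out}]$ be a port, and put $\Pi=I-EE^\top$. The agent observes $o_t=My_t$ and uses the recurrent policy

$$h_0=0,\qquad h_{t+1}=W(\Pi h_t+o_t),\qquad u_t=M_{\rm out}^\top h_{t+1}.$$

**Corollary 2.** *The negative expected cost is benign. Hence, for large $\nu$ and with probability tending to one, training from a Haar matrix converges to a policy that is optimal among all causal time-invariant linear controllers $\mathbf u=\mathbf K\mathbf y$ with $\|\mathbf K\|\le1$.*

### 5.2 A Memory Task That Needs Exponential Width

In a *memory task*, the agent starts from a unit vector $h=e$ and reads a random sequence of cues, applying $h\leftarrow W_ah$ for cue $a$. It then answers $+1$ with probability $(1+e^\top h)/2$, and $-1$ otherwise. The reward is $+1$ for a correct answer and $-1$ for a wrong one. The return is linear in the summaries. The reward reveals the correct answer, and that answer times the indicator of the observed sequence is an estimator satisfying Assumption 1.

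For a single vertex, the counterexamples in Theorem 1 are positive multiples of such returns. Thus Haar initialization solves every memory task with one cue, and fails on some task with two.

Now take cues $0,1,\dots,n$, where cue $j\ge1$ has a hidden sign $\xi_j$.

- With probability $1-p$, the agent sees a uniformly chosen $j\ge1$ in one of four equally likely forms: $(j)$, $(0,0,j)$, $(j,0,0)$ or $(0,0,j,0,0)$. The answer is $\xi_j$, negated once for each pair $(0,0)$.
- With probability $p$, it sees only $(0)$, and the answer is $+1$.

The return is

$$J=p\,e^\top W_0e+\frac{1-p}4\,e^\top(I-W_0^2)\,Q\,(I-W_0^2)e,\qquad Q:=\frac1n\sum_{j=1}^n\xi_jW_j .\tag{4}$$

**Theorem 3** (Exponential width). *Let $0<p<1/3$ and $n\ge(150/p)^2$. A network of width two has return $1-p$. However, if the signs are uniform and independent of $(\mathbf W^0,e)$, then for any initialization of width $d$,*

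$$\mathbb P\big(\sup\nolimits_tJ(\mathbf W^t)>p\big)\le2d\exp(-np^2/648)+C/\sqrt\nu ,$$

*where $C$ is absolute. For the Haar scheme, the first term can be replaced by $\exp(-4d)$, for every $d$ and every choice of signs.*

The rare easy episodes therefore hold the agent at accuracy at most $(1+p)/2$ forever, although $1-p/2$ is attainable. By Theorems 1 and 2, the block scheme solves this task once it is wide enough.

## 6 Discussion

Whether Stiefel manifold optimization solves the downstairs problem depends on the architecture and the initialization together. With at most one cycle, the standard initialization suffices. With more cycles, a guarantee for all concave objectives needs a different initialization, and it can need exponential width.

The results have limits. The converse constructs a bad objective on each graph, and does not say that every residual network fails on its usual loss. Theorem 1 gives neither an explicit width nor a rate for unperturbed training. We do not cover entrywise activations, observation noise outside the ports, or temporal-difference updates that are not gradients. Finally, manifold Muon (Bernstein, 2025) normalizes small gradients, so our trapping arguments do not apply to it. Whether it escapes these traps is open.

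## REFERENCES

Pierre Ablin. Deep orthogonal linear networks are shallow. arXiv:2011.13831, 2020.

Anonymous. Stiefel manifold optimization accelerates reinforcement learning. Under review at ICLR, 2027.

Michel Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

Jeremy Bernstein. Modular manifolds. *Thinking Machines Lab: Connectionism*, 2025.

Lénaïc Chizat and Francis Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

Benoît Collins and Camille Male. The strong asymptotic freeness of Haar and deterministic matrices. *Ann. Sci. ENS*, 2014.

Chris Criscitiello and Nicolas Boumal. Efficiently escaping saddle points on manifolds. *NeurIPS*, 2019.

Persi Diaconis and Mehrdad Shahshahani. On the eigenvalues of random matrices. *J. Appl. Probab.*, 1994.

Jonathan Frankle and Michael Carbin. The lottery ticket hypothesis. *ICLR*, 2019.

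Benjamin Haeffele and René Vidal. Global optimality in neural network training. *CVPR*, 2017.

Moritz Hardt, Tengyu Ma, and Benjamin Recht. Gradient descent learns linear dynamical systems. *JMLR*, 2018.

J. William Helton, Scott McCullough, and Mihai Putinar. A non-commutative Positivstellensatz on isometries. *J. Reine Angew. Math.*, 2004.

Wei Hu, Lechao Xiao, and Jeffrey Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. *ICLR*, 2020.

Michel Journée, Francis Bach, P.-A. Absil, and Rodolphe Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.

Krzysztof Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.

Jason Lee et al. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

Stanisław Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. *Les Équations aux Dérivées Partielles*, 1963.

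Gilles Pisier. Quantum expanders and geometry of operator spaces. *J. Eur. Math. Soc.*, 2014.

Vladislav Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.*, 2015.

Joel Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

Zaiwen Wen and Wotao Yin. A feasible method for optimization with orthogonality constraints. *Math. Program.*, 2013.

Stephen Zhang and Gabriel Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

Yang Zheng and Yujie Tang. No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875, 2026.

## A Proof of Convergence with Width-Independent Bounds

Constants $C$ may depend on the architecture, objective and estimator. They do not depend on $d$, $\nu$, the ports or the starting point.

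### A.1 Compression to a Fixed Width

Write $\mathrm{skew}(X)=(X-X^\top)/2$. The product rule gives

$$\Omega_a(\mathbf W;G)=\sum\pm\,\mathrm{skew}\big(W_\beta M_v\,G_\gamma\,(W_\alpha M_u)^\top\big).\tag{5}$$

There is one term for each occurrence of $a$ in a walk $\gamma\in\Gamma$ from $u$ to $v$. Cutting $\gamma$ at the endpoint $a_+$ of that occurrence gives the initial part $\alpha$ and the reversed final part $\beta$. The sign records the direction of traversal.

Let $\mathcal S_v(\mathbf W)$ be the span of the columns of all $W_\alpha M_u$, where $\alpha$ ends at $v$ and has length at most $L$. Its dimension is at most

$$D:=\Big(\sum_vk_v\Big)\sum_{j=0}^L(2|\mathsf E|)^j .$$

The next construction is familiar from noncommutative moment problems (Helton et al., 2004). What matters here is that it also preserves the gradient.

**Lemma 1.** *Every network has the same summaries and the same gradient norm as some network of width $D$ whose ports are the leading coordinate vectors. The set $\mathcal K$ is compact and convex.*

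*Proof.* Padding the weights with identity blocks and the ports with zeros changes neither quantity, so assume $d\ge D$. Enlarge each $\mathcal S_v$ to a space $\mathcal H_v$ of dimension $D$. Define $\mathcal S_v^-$ like $\mathcal S_v$, using lengths at most $L-1$.

For an edge $a$ from $u$ to $v$, the matrix $W_a$ maps $\mathcal S_u^-+W_a^\top\mathcal S_v^-\subseteq\mathcal H_u$ isometrically into $\mathcal H_v$. Extend this restriction to an isometry $W_a':\mathcal H_u\to\mathcal H_v$. Then $W_a'=W_a$ on $\mathcal S_u^-$, and $W_a'^\top=W_a^\top$ on $\mathcal S_v^-$. By induction, $W'_\alpha M_u=W_\alpha M_u$ for all walks of length at most $L$. Hence the summaries and Equation 5 are unchanged. Choose orthonormal bases of the $\mathcal H_v$ that begin with the ports.

It follows that $\mathcal K$ is a continuous image of $O(D)^{\mathsf E}$, so it is compact. The direct sum of two networks, with ports $\sqrt\lambda M_v$ stacked on $\sqrt{1-\lambda}M_v'$, has summaries $\lambda\Theta+(1-\lambda)\Theta'$. So $\mathcal K$ is convex. ∎

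Put $\mathbf v=\operatorname{grad}J$, and let $\mathbf v_\omega=(\Omega_aW_a)_a$ be its estimate from episode $\omega$. Since $\mathcal K$ is convex, $G$ is Lipschitz on it. By Equation 5, the sampled $\Omega$, $\mathbf v_\omega$ and $\mathbf v$ are bounded by $C$ and are $C$-Lipschitz in the Frobenius norm.

### A.2 Tracking the Gradient Flow

We use the ODE method (Benaïm, 1999). Let $\Psi_\tau$ be the flow of $\mathbf v$. *Epoch $j$* runs from $t_j=(2^j-1)\nu$ to $t_{j+1}$. Its learning rates sum to a number in $[\ln2,1]$, which tends to $\ln2$. Define

$$\epsilon_j:=\max_{t_j\le t\le t_{j+1}}\big\|\mathbf W^t-\Psi_{\eta_{t_j}+\dots+\eta_{t-1}}(\mathbf W^{t_j})\big\|_F .$$

We view training as a sequence of flow segments, the $j$th followed by a jump of size at most $\epsilon_j$.

**Lemma 2.** *From any starting point, $\mathbb E\epsilon_j^2\le C2^{-j}/\nu$. In particular, $\mathbb E\sum_j\epsilon_j\le C/\sqrt\nu$.*

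*Proof.* For skew $X$, we have $\|\mathrm{Cay}(X)-I-X\|_F\le\|X\|_F^2$. Therefore

$$\mathbf W^{t+1}=\mathbf W^t+\eta_t\mathbf v(\mathbf W^t)+\eta_t(\mathbf v_{\omega_t}-\mathbf v)(\mathbf W^t)+O(\eta_t^2).$$

The flow satisfies the same recursion without the third term, which is a martingale increment of norm at most $C\eta_t$. Over epoch $j$, $\sum\eta_t^2\le2^{-j}/\nu$. By Doob's inequality, the largest partial sum of these increments has second moment at most $C2^{-j}/\nu$. The discrete Gronwall inequality finishes the proof, since $\sum\eta_t\le1$. ∎

### A.3 Bounding the Distance Traveled

At a fixed width, arguments of the following kind are standard (Kurdyka, 1998; Tadić, 2015). Lemma 1 makes the bound uniform.

**Lemma 3.** *The critical values of $J$, over all widths and ports, form a finite set $\mathcal C$. Training converges almost surely to a critical point, and*

$$\mathbb E\sup_t\|\mathbf W^t-\mathbf W^0\|_F\le C .$$

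*Proof.* The inequality of Łojasiewicz (1963) says that, near a critical point $x$ of an analytic function, $\|\operatorname{grad}J\|_F\ge c|J-J(x)|^\theta$ for some $c>0$ and $\theta\in(0,1)$. Cover the critical set in the compact manifold $O(D)^{\mathsf E}$ by finitely many such neighborhoods. This shows that its set $\mathcal C$ of critical values is finite. The gradient is bounded away from zero outside these neighborhoods. After adjusting $c$ and $\theta$, we obtain everywhere

$$\|\operatorname{grad}J\|_F\ge c\operatorname{dist}(J,\mathcal C)^\theta .\tag{6}$$

By Lemma 1, Equation 6 holds at every width with the same $c$, $\theta$ and $\mathcal C$.

On the range of $f$, set

$$\phi(y)=c^{-1}\int_{\min f}^y\operatorname{dist}(s,\mathcal C)^{-\theta}\,ds .$$

This function is bounded and $(1-\theta)$-Hölder. Along a nonconstant flow line, $J$ increases strictly, and Equation 6 gives $\frac d{d\tau}\phi(J)\ge\|\dot{\mathbf W}\|_F$ except at finitely many times. Since $J$ is $C$-Lipschitz, the length $l_j$ of the $j$th segment satisfies

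$$l_j\le\phi(J(\mathbf W^{t_{j+1}}))-\phi(J(\mathbf W^{t_j}))+C\epsilon_j^{1-\theta}.$$

Summing and using Lemma 2 gives $\mathbb E\sum_j(l_j+\epsilon_j)\le C$. This proves the bound and almost sure convergence. Since $l_j\to0$, continuity shows that the flow from the limit has length zero over $[0,\ln2]$. The limit is therefore critical. ∎

### A.4 Avoiding Saddle Points

We adapt the measure-zero argument of Lee et al. (2019) by conditioning on the episodes.

**Lemma 4.** *If $\nu\ge C$ and $\mathbf W^0$ has a density, then almost surely $\operatorname{Hess}J(\mathbf W^\infty)\preceq0$.*

*Proof.* The Cayley map is $1$-Lipschitz on skew matrices. So the derivative of one update sends a tangent vector $\Delta$ to a vector of norm at least $(1-C\eta_t)\|\Delta\|_F$. For large $\nu$, every update is a local diffeomorphism, and preimages of null sets are null.

Now fix $d$. The fields $\mathbf v_\omega$ are uniformly bounded in $C^2$. The strong law on a countable dense set, together with equicontinuity, gives $t^{-1}\sum_{u<t}\mathbf v_{\omega_u}\to\mathbf v$ in $C^1$ almost surely. Fix a sequence of episodes with this property. Summation by parts shows that $\sum\eta_u(\mathbf v_{\omega_u}-\mathbf v)$ tends to zero in $C^1$, uniformly over subintervals of epoch $j$, as $j\to\infty$.

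Let $\mathcal F_j$ be the composition of the updates in epoch $j$. Cut the epoch into pieces with total learning rate about $h$. The composition over one piece is $\mathrm{id}+\sum\eta_u\mathbf v_{\omega_u}+O(h^2)$ in $C^1$, so it differs from the corresponding flow map by $O(h^2)+o(1)$. Compose the $O(1/h)$ pieces, let $j\to\infty$, and then let $h\to0$. This gives $\mathcal F_j\to\Psi_{\ln2}$ in $C^1$.

Consider a critical point whose Hessian has a positive eigenvalue. In normal coordinates, split $x=(x_+,x_-)$ along the positive eigenspace and its complement, and use the norm $\max(|x_+|,|x_-|)$. The derivative of $\Psi_{\ln2}$ there is $2^{\operatorname{Hess}J}$. It expands $x_+$ by at least $1+4\mu$ for some $\mu>0$, and it does not expand $x_-$. On a small convex neighborhood $U$, the map $\mathcal F_j-2^{\operatorname{Hess}J}$ is $\mu$-Lipschitz for all large $j$.

Take two distinct points whose orbits remain in $U$ from such an epoch onward. If their difference satisfies $|x_+|\ge|x_-|$, then the next difference satisfies

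$$|x_+'|\ge(1+3\mu)|x_+|,\qquad|x_-'|\le(1+\mu)|x_+| .$$

It then grows without bound, which is impossible. Thus the points that remain in $U$ lie on a Lipschitz graph over the $x_-$ coordinates, a null set. Countably many neighborhoods $U$ cover all such critical points. Taking preimages and the union over neighborhoods and epochs shows that the bad starting points form a null set. Fubini's theorem completes the proof. ∎

## B Proof of Main Result: Rich Initializations Succeed

### B.1 Copies Survive Training

**Lemma 5.** *Let $\sigma$ have width $n$, let $\mathbf W$ have a $\delta$-copy of $\sigma^{\oplus m}$, and let $\|\mathbf W'-\mathbf W\|_F\le R$. Let $\mathcal S_v$ be subspaces of total dimension at most $q$. If $m>qn+R^2/\delta^2$, then $\mathbf W'$ has a $2\delta$-copy $T$ of $\sigma$ with $T_v\perp\mathcal S_v$ for every $v$.*

*Proof.* Write the given copy as $[T_v^1,\dots,T_v^m]$. For each unit vector $c\in\mathbb R^m$, the matrices $T_v(c)=\sum_ic_iT_v^i$ form a $\delta$-copy of $\sigma$ in $\mathbf W$. Orthogonality to the $\mathcal S_v$ imposes at most $qn$ linear conditions on $c$. The nonnegative quadratic form

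$$c\mapsto\sum_a\|(W_a'-W_a)T_{a_-}(c)\|_F^2$$

has trace at most $R^2$. Some unit vector satisfying the conditions therefore gives it a value at most $R^2/(m-qn)\le\delta^2$. ∎

### B.2 An Unused Copy Tests Optimality

Spare capacity plays a similar role in low-rank factorization (Journée et al., 2010; Haeffele & Vidal, 2017). Here the spare dimensions must already carry the right weights.

**Lemma 6.** *Suppose $\|\operatorname{grad}J(\mathbf W)\|_F\le\varepsilon$ and $\operatorname{Hess}J(\mathbf W)\preceq\varepsilon I$. Let $\sigma$, with ports $M'_v$, have summaries $\Theta'$. If $\mathbf W$ has a $\delta$-copy $T$ of $\sigma$ with $T_v\perp\mathcal S_v(\mathbf W)$, then $\Theta=\Theta(\mathbf W)$ satisfies*

$$\langle\nabla f(\Theta),\Theta'-\Theta\rangle\le C\varepsilon+L\delta\sum_\gamma\|\partial_\gamma f(\Theta)\|_* ,$$

*where $\|\cdot\|_*$ is the nuclear norm.*

*Proof.* Set $Z_v=T_vM_v'$ and $X_v=Z_vM_v^\top-M_vZ_v^\top$. Then $\exp(sX_v)M_v=M_v\cos s+Z_v\sin s$. Consider the curve

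$$W_a(s)=\exp(-sX_{a_+})\,W_a\exp(sX_{a_-}).$$

The inner exponentials cancel along every walk. The terms $Z_v^\top W_\gamma M_u$ and $M_v^\top W_\gamma Z_u$ vanish by orthogonality. Hence

$$\Theta(\mathbf W(s))=\Theta+\sin^2(s)\,(\Theta''-\Theta),\qquad\Theta''_\gamma:=Z_v^\top W_\gamma Z_u .$$

The second derivative of $J$ at $s=0$ is thus $2\langle\nabla f(\Theta),\Theta''-\Theta\rangle$. It is at most $C\varepsilon$, because $\|X_v\|_F^2=2k_v$ bounds the velocity and acceleration of the curve. Finally, telescoping gives $\|W_\gamma T_u-T_v\sigma_\gamma\|\le L\delta$, so $\|\Theta''_\gamma-\Theta'_\gamma\|\le L\delta$. ∎

### B.3 Proof that (a) Implies (b), and (b) Implies (c)

Assume (a). Fix $R,\delta>0$, a finite $\delta$-net of $O(D)^{\mathsf E}$ in the edgewise operator norm, and $m>|\mathsf V|D^2+R^2/\delta^2$. With probability tending to one, $\mathbf W^0$ has a $\delta$-copy of $\sigma^{\oplus m}$ for every $\sigma$ in the net. By Lemma 3, $\|\mathbf W^\infty-\mathbf W^0\|_F\le R$ with probability at least $1-C/R$.

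On both events, Lemma 5 gives a $3\delta$-copy in $\mathbf W^\infty$ of every network of width $D$, orthogonal to the spaces $\mathcal S_v(\mathbf W^\infty)$. Lemmas 3 and 4 allow us to apply Lemma 6 with $\varepsilon=0$. By Lemma 1, the comparison summaries exhaust $\mathcal K$. Hence the gap is at most $C\delta$. Since $R$ and $\delta$ were arbitrary, (b) follows.

Assume (b), and let $f$ be benign. Because $\mathcal C$ is finite, the set

$$\{\Theta\in\mathcal K:f(\Theta)\in\mathcal C\setminus\{J^*\}\}$$

is compact. The gap is continuous and positive on this set, so it is bounded away from zero there. Every suboptimal limit has its summaries in this set. This proves (c). ∎

## C Proof of Main Result: All Other Initializations Fail

We prove Equation 3, which also shows that (c) implies (a).

### C.1 Cycle Matrices

Choose a spanning tree, and list the remaining edges as $a_1,\dots,a_r$. If $r\ge1$, root the tree at $(a_1)_-$. Let $\pi(v)$ be the tree path from the root to $v$. For $a=a_i$, define

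$$g_i(\mathbf W):=W_{\pi(a_+)}^\top W_aW_{\pi(a_-)} .$$

If $T\in\mathrm{St}(d,n)$ satisfies

$$\|g_i(\mathbf W)T-Tg_i(\sigma)\|\le\delta\quad\text{for all }i,\tag{7}$$

then $T_v=W_{\pi(v)}T\sigma_{\pi(v)}^\top$ is a $\delta$-copy of $\sigma$. In particular, every scheme is rich when $r=0$.

For $r\ge1$, put $A=g_1(\mathbf W)$. This is a product over a cycle of $\ell$ distinct edges. The objectives below use one port, a unit vector $e$ at the root.

### C.2 One Cycle

Let $r=1$ and $Y=(A+A^\top)/2$. If $Yx=\lambda x$ with $x\ne0$ and $|\lambda|<1$, then $A$ rotates the invariant plane $\mathrm{span}(x,Ax)$ by $\arccos\lambda$.

Suppose every open subinterval of $(-1,1)$ meets the spectrum of $Y(\mathbf W^0)$ with probability tending to one. We claim the scheme is rich. Indeed, $g_1(\sigma)$ is an orthogonal sum of planar rotations and signs. For each summand, choose a small interval near its cosine, with the intervals pairwise disjoint. Mapping the summands into the resulting orthogonal invariant planes gives Equation 7.

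So if the scheme is not rich, some interval $(\lambda_0-\zeta,\lambda_0+\zeta)\subset(-1,1)$ misses the initial spectrum with probability at least $2c$, for infinitely many $d$. Define

$$J=e^\top F(Y)e,\qquad F(\lambda)=y+\kappa(1-y)^N,\qquad y=(\lambda-\lambda_0)^2/8 .$$

This objective is linear in the summaries $e^\top A^je$. A planar rotation gives $J^*\ge F(\lambda_0)=\kappa$. For large $N$, we have $F(\lambda)\le1$ and $(\lambda-\lambda_0)F'(\lambda)\ge0$ whenever $\lambda\in[-1,1]$ and $|\lambda-\lambda_0|\ge\zeta/2$.

Let $\Lambda A$ be the gradient of $J$ as a function of $A\in O(d)$. Each of the $\ell$ maps $W_a\mapsto A$ is an isometry, so the flow satisfies $\dot A=\ell\Lambda A$. By Rellich's theorem, the analytic symmetric family $Y(\tau)$ has differentiable eigenvalues $\lambda$ and unit eigenvectors $x$. They satisfy

$$\dot\lambda=\ell\langle\Lambda,X\rangle,\qquad X:=\mathrm{skew}(x(Ax)^\top).$$

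If $|\lambda|=1$, then $X=0$. Otherwise the variation $XA$ changes only the rotation angle in $\mathrm{span}(x,Ax)$. It changes $Y$ by $\frac12(1-\lambda^2)\Pi_x$, where $\Pi_x$ projects onto that plane. Consequently

$$\dot\lambda=\tfrac\ell2(1-\lambda^2)\,\|\Pi_xe\|^2F'(\lambda).$$

The flow thus never moves an eigenvalue at distance at least $\zeta/2$ toward $\lambda_0$. A jump moves eigenvalues by at most $\ell\epsilon_j$. If $\ell\sum_j\epsilon_j<\zeta/2$, the spectrum of every iterate stays at distance more than $\zeta/2$ from $\lambda_0$, and $J\le1$. Lemma 2 gives Equation 3 for large $\nu$. ∎

### C.3 A Trap

**Lemma 7.** *Let $H(\mathbf W)$ be a polynomial in the cycle matrices, let $p>0$, and let*

$$J=p\,\big[e^\top Ae+e^\top(I-A^2)H(I-A^2)e\big].$$

*Suppose that on the ball $\|\mathbf W-\mathbf W^0\|_F\le8$, for all tangent vectors $\Delta$,*

$$\|H\|\le\frac1{36\ell},\qquad\|\mathrm dH[\Delta]\|\le\frac{\|\Delta\|_F}{36\ell}.$$

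*Then $J\le p$ on this ball, and training never leaves it with probability at least $1-C/\sqrt\nu$.*

*Proof.* Call the two terms in brackets $J_0$ and $J_1$, and write $J_0=\cos\vartheta$ with $\vartheta\in[0,\pi]$. Both $(I-A^2)e$ and $(I-A^2)^\top e$ have norm $\|(A-A^\top)e\|\le2\sin\vartheta$. On the ball, $J/p\le\cos\vartheta+\frac19\sin^2\vartheta\le1$. The product rule gives

$$\|\operatorname{grad}J_1\|_F\le\frac{8\ell\sin\vartheta+4\sin^2\vartheta}{36\ell}\le\frac{\sin\vartheta}3 .$$

The gradient of $J_0$ with respect to one edge of the cycle has norm $\|\mathrm{skew}(e(Ae)^\top)\|_F=\sin\vartheta/\sqrt2$. Hence $\|\operatorname{grad}J_1\|_F\le\frac12\|\operatorname{grad}J_0\|_F$.

Points of the ball with $\sin\vartheta=0$ are equilibria. At its other points, $\operatorname{grad}J$ makes an angle of at most $30^\circ$ with $\operatorname{grad}J_0$. Along the flow in the ball, therefore,

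$$-\dot\vartheta\ge\frac{\sqrt3}{2\sqrt2}\|\dot{\mathbf W}\|_F\ge\frac12\|\dot{\mathbf W}\|_F .$$

A jump changes $\vartheta$ by at most $2\ell\epsilon_j$. By Lemma 2, $\sum_j\epsilon_j\le1/(5\ell)$ with probability at least $1-C/\sqrt\nu$. On this event, the flow segments before a first exit have total length at most $2(\pi+2/5)$. Adding the jumps and the deviations within epochs gives less than $8$, so there is no exit. ∎

### C.4 Two or More Cycles

Let $r\ge2$, and suppose the scheme is not rich. There are $\sigma^0$ and $\delta,c>0$ such that, for infinitely many $d$, $\mathbf W^0$ has no $\delta$-copy of $\sigma^0$ with probability at least $2c$. Work on this event, and let $\mathcal B$ be the ball of radius $8$ about $\mathbf W^0$. The objective we construct depends only on $\sigma^0$, $\delta$ and $\kappa$.

**Step 1: an irreducible network absent from the whole ball.** Choose $m>\max(2,256/\delta^2)$. By Lemma 5 with $q=0$, no network in $\mathcal B$ has a $\delta/2$-copy of $(\sigma^0)^{\oplus m}$. Let $n\ge3$ be the width of this direct sum.

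Perturb its edge $a_1$ so that its first cycle matrix has distinct complex eigenvalues. That matrix then has finitely many invariant subspaces. The stabilizer of a proper nonzero subspace is closed and nowhere dense in $O(n)$. We can therefore perturb $a_2$ so that the second cycle matrix preserves none of the proper nonzero ones.

Take both perturbations smaller than $\delta/4$, call the result $\sigma$, and put $U_i=g_i(\sigma)$. The $U_i$ have no common proper nonzero invariant subspace, and $U_1^2\ne I$. No network in $\mathcal B$ has a $\delta/4$-copy of $\sigma$.

**Step 2: a uniform spectral gap.** We use a standard operator for separating representations (see Pisier, 2014). On $\mathbb R^{d\times n}$ with the Frobenius norm, let

$$\Phi_{\mathbf W}(V):=\frac1{r+1}\Big(V+\sum_{i=1}^rg_i(\mathbf W)VU_i^\top\Big).$$

We claim there is $\rho<1$ such that $\|\Phi_{\mathbf W}\|\le\rho$ for every network, of any width, that has no $\delta/4$-copy of $\sigma$.

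Otherwise there is a sequence of such networks and of unit matrices $V$ with $\|\Phi_{\mathbf W}V\|_F\to1$. The $r+1$ summands have unit norm, so $\|g_i(\mathbf W)V-VU_i\|_F\to0$. Any limit of $V^\top V$ is symmetric, has trace one, and commutes with every $U_i$. Its eigenspaces are invariant, so it equals $I/n$. Then $T=V(V^\top V)^{-1/2}$ satisfies Equation 7 with error tending to zero, a contradiction.

**Step 3: the objective.** Choose a unit $e_*\in\mathbb R^n$ with $z:=(I-U_1^2)e_*\ne0$. The vector $z':=(I-U_1^2)^\top e_*$ has the same norm. By irreducibility, there are noncommutative polynomials $u_j,u_j'$ such that $u_j(U)z$ and $u_j'(U)^\top z'$ both equal the $j$th coordinate vector. Writing $g=(g_i(\mathbf W))_i$, define $H(\mathbf W)$ by

$$y^\top Hx=\frac{\kappa+1}n\Big\langle\big[u_1'(g)^\top y,\dots,u_n'(g)^\top y\big],\ \Phi_{\mathbf W}^N\big[u_1(g)x,\dots,u_n(g)x\big]\Big\rangle .$$

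This is a polynomial in the $g_i$ whose coefficients do not depend on $d$. The objective of Lemma 7, with $p=1$, is therefore linear in finitely many summaries.

At $\mathbf W=\sigma$ and $e=e_*$, both bracketed matrices equal $I_n$, which $\Phi_\sigma$ fixes. Thus $J^*\ge-1+(\kappa+1)=\kappa$.

On $\mathcal B$, Step 2 and the product rule give

$$\|H\|\le C'\rho^N,\qquad\|\mathrm dH[\Delta]\|\le C'N\rho^{N-1}\|\Delta\|_F ,$$

with $C'$ independent of $N$ and $d$. Choose $N$ large enough for Lemma 7. Then $\sup_tJ(\mathbf W^t)\le1$ with probability at least $2c-C/\sqrt\nu$. This proves Equation 3 and completes the proof of Theorem 1. ∎

## D Proofs for the Initializations and Case Studies

### D.1 Proof of Theorem 2

*Block scheme.* Fix $\sigma$ and $\delta\le1$. A volume bound covers $O(b)$ by $(6/\delta)^{b^2}$ operator-norm balls of radius $\delta/2$ centered in $O(b)$. All such balls have equal Haar measure. For each $i$, the probability that $B_{a,i}$ is within $\delta/2$ of $\sigma_a\oplus I$ for every $a$ is therefore at least

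$$(\delta/6)^{|\mathsf E|b^2}=d^{-o(1)} .$$

By independence, $d^{1-o(1)}$ indices succeed with probability tending to one. Also $\|\mathrm{Cay}(X_a)-I\|\le1/b\to0$. The scheme thus contains a $\delta$-copy of $\sigma^{\oplus\lfloor\sqrt d\rfloor}$ with probability tending to one.

*Haar scheme, $r\le1$.* The case $r=0$ is in Section C.1. For $r=1$, the matrix $A$ is Haar, and its empirical eigenvalue distribution converges in probability to the uniform law on the circle (Diaconis & Shahshahani, 1994). Every interval of angles therefore has a number of orthogonal invariant planes proportional to $d$. As in Section C.2, we obtain a $\delta$-copy of $\sigma^{\oplus\lfloor\sqrt d\rfloor}$.

*Haar scheme, $r\ge2$.* Let $\sigma^0$ have width one and all weights equal to $1$. For small $\delta$, a $\delta$-copy gives a unit vector $x$ with $\|g_ix-x\|\le1/30$ for $i=1,2$. Take a $1/30$-net of the sphere with at most $61^d$ points. Some net point then satisfies both inequalities with $1/10$ in place of $1/30$.

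The matrices $g_1,g_2$ are independent and Haar, and a spherical cap of chordal radius $1/10$ has measure at most $10^{-(d-1)}$. A copy therefore exists with probability at most $61^d\,100^{-(d-1)}=100(0.61)^d$. Section C.4 gives the stated bound. ∎

### D.2 Proof of Corollary 1

We use Theorem 3.4 of Criscitiello & Boumal (2019), applied to $-J$. It assumes a bounded objective whose pullbacks through the retraction have uniformly Lipschitz gradients and Hessians on tangent balls, here of radius one. For small $\epsilon$, with probability at least $0.995$, their method visits a point with gradient norm at most $\epsilon$ and pullback Hessian of $J$ at most $C\sqrt\epsilon\,I$. It uses $O(\epsilon^{-2}\log^4(d/\epsilon))$ gradient evaluations.

The constants are independent of $d$, because $\mathrm{Cay}(X)=2(I-X/2)^{-1}-I$ and $\|(I-X/2)^{-1}\|\le1$ for skew $X$. The Cayley map agrees with the exponential to second order, so the pullback Hessian at zero is the Riemannian Hessian.

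Take $\epsilon=c\varepsilon^2$ and $\delta=c\varepsilon$, with $c$ small. Each move has length at most one, so the distance traveled is polylogarithmic in $d$. Section D.1 supplies $\lfloor\sqrt d\rfloor$ copies of an optimal network of width $D$. For large $d$, Lemmas 5 and 6 give $\langle\nabla f(\Theta),\Theta^*-\Theta\rangle\le\varepsilon$, where $\Theta^*$ is its summary. Concavity finishes the proof. ∎

### D.3 Proof of Corollary 2

We combine the classical Schur and Youla changes of variables. The summaries are $m_j=E^\top W^jE$ for $1\le j\le L$, and we put $m_0=I$. Let $S_j=E^\top W(\Pi W)^{j-1}E$. Inserting $I=EE^\top+\Pi$ repeatedly gives $m_j=\sum_{i=1}^jm_{j-i}S_i$.

Let $\mathbf m$ and $\mathbf S$ be the lower triangular block Toeplitz matrices with first columns $(I,m_1,\dots,m_L)$ and $(0,S_1,\dots,S_L)$. Then $\mathbf m=(I-\mathbf S)^{-1}$, and

$$\mathbf m+\mathbf m^\top-I=\mathbf m^\top(I-\mathbf S^\top\mathbf S)\,\mathbf m .$$

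The left side is the Gram matrix of the blocks $W^{-i}E$, $0\le i\le L$. Conversely, suppose it is the Gram matrix of blocks $X_0,\dots,X_L$. The map $X_{i+1}\mapsto X_i$ is then isometric, and it extends to an orthogonal $W$ with these summaries. So $\mathbf m\mapsto\mathbf S$ is a diffeomorphism taking $\mathcal K$ onto the convex set $\{\|\mathbf S\|\le1\}$.

The controller $\mathbf K$ is the Toeplitz matrix of the corners $M_{\rm out}^\top W(\Pi W)^{j-1}M$. Taking corners maps $\{\|\mathbf S\|\le1\}$ linearly onto $\{\|\mathbf K\|\le1\}$.

Finally, $\mathbf u=\mathbf Q\mathbf w$ with $\mathbf Q=\mathbf K(I-\mathbf P\mathbf K)^{-1}$, and the cost is convex quadratic in $\mathbf Q$. This change of variables and its inverse $\mathbf K=\mathbf Q(I+\mathbf P\mathbf Q)^{-1}$ are polynomial on lower triangular block Toeplitz matrices. The constraint $\|\mathbf K\|\le1$ becomes

$$\mathbf Q^\top(I-\mathbf P^\top\mathbf P)\mathbf Q\preceq I+\mathbf P\mathbf Q+\mathbf Q^\top\mathbf P^\top ,$$

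which is convex because $\|\mathbf P\|\le1$. First-order optimality passes through diffeomorphisms between convex sets and through linear surjections of convex sets. A point with zero gap therefore minimizes the cost over all feasible $\mathbf Q$. Apply Theorems 1 and 2 with $r=1$. ∎

### D.4 Proof of Theorem 3

At width two, let $W_0$ be a quarter turn and $W_j=\xi_jI$. Equation 4 gives $J=1-p$.

Equation 4 has the form of Lemma 7, with $\ell=1$, $A=W_0$ and $H=(1-p)Q/(4p)$. By Cauchy–Schwarz, $Q$ is $n^{-1/2}$-Lipschitz. If $\|Q(\mathbf W^0)\|\le p/18$, then on the ball of radius $8$,

$$\|Q\|\le\frac p{18}+\frac{8p}{150}\le\frac p9 .$$

Both hypotheses of Lemma 7 then hold. Its constant is absolute, because every sampled field is the gradient of $\pm e^\top W_\gamma e$ for a walk of length at most five.

It remains to bound $\mathbb P(\|Q(\mathbf W^0)\|>p/18)$. For fixed orthogonal $W_j$, the matrix Rademacher inequality (Tropp, 2012) states that

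$$\mathbb P\Big(\big\|\textstyle\sum_j\xi_jW_j\big\|\ge u\Big)\le2d\exp\big(-u^2/(2n)\big).$$

Taking $u=np/18$ proves the first bound.

For Haar matrices and fixed unit vectors $x,y$, the variables $\xi_jx^\top W_jy$ are independent, centered and sub-Gaussian with variance proxy $1/d$. The norm of $Q$ is at most twice the maximum of $x^\top Qy$ over a $1/4$-net with at most $9^d$ points. The probability is therefore at most $81^d\exp(-ndp^2/2592)\le\exp(-4d)$. ∎

**The exponential order is sharp for the landscape.** Suppose $\|Q(\mathbf W^0)\|\le p/18$ and $d\ge2$. Rotating $W_0e$ onto $e$ gives a local maximum with return $p$ within distance $3$ of the initialization.

Instead, initialize at the direct sum of all $2^n$ width-two solutions, each repeated $m>2D+100R^2/p^2$ times, where $D=O(n^5)$. Apply Lemma 5 with $\delta=p/10$, and then Lemma 6. For all signs, every local maximum within distance $R$ has return at least $1-2p$. For fixed $p$, the width needed to remove these nearby traps is thus $e^{\Theta(n)}$.
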